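# Revisiting Synchronous Log-Linear Learning: Memory, Chromatic Number and Fictitious Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-linear learning selects the potential maximizers of a potential game when players revise one at a time, and it can fail when they revise together. The usual remedies keep interacting players from moving at once, either by scheduling them or by making revisions very rare. We show that memory can replace turn-taking, and we determine exactly how much memory is needed. Suppose that every player, in every period, plays a log-linear response to a belief formed from the last $k$ periods, with at most a small preference for his own past actions. Such a rule can select the potential maximizers in all potential games on a graph $G$ if and only if $k\ge\chi(G)-1$, where $\chi(G)$ is the chromatic number. In particular, three periods suffice on every planar network. The rule attaining the bound uses no schedule and no shared coloring. It allows constrained action sets, and its stationary distribution is explicit at every temperature. Using this distribution, we prove that ordinary stochastic fictitious play with a long finite window and small noise selects the global potential maximizers in every finite potential game. Conversely, any uncoupled rule that reacts only to the previous profile, and always comes within $\delta$ of the maximum potential, must play some best reply with probability exponentially small in a power of $1/\delta$.

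## 1 Introduction

A learning rule used for distributed control has two jobs. It should bring the agents to an equilibrium, and it should choose a good one. In a potential game [19] whose potential is the designer's objective, the second job is to find a global maximizer of the potential. Log-linear learning [6] does this: as its temperature vanishes, play concentrates on the maximizers.

That guarantee assumes that one player revises at a time, and it can fail under other revision processes [1]. Marden and Shamma [18] asked how far this assumption, among others, can be weakened. They recover the guarantee when the revising players almost never include two neighbors. Without a scheduler, they arrange this by letting each player revise with probability $e^{-m/\tau}$, where $\tau$ is the temperature and $m$ is large. Later schemes resolve conflicts through an exchange of priorities or proposals [9, 16]. These results leave open whether equilibrium selection survives when interacting players simply all respond at once.

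This paper shows that the answer depends on what the players remember.

(i) *Rules without memory must nearly stop moving.* Consider any uncoupled rule, log-linear or not, in which players react independently to the previous profile. If it is $\delta$-optimal on a fixed family of five-player games, it plays some clear best reply with probability at most $\exp(-\delta^{-c})$, for an absolute constant $c>0$ (Theorem 3.1). Thus no redesign of the choice rule removes the very rare revisions in [18].

(ii) *The memory needed for synchronous log-linear learning is $\chi(G)-1$.* We give a rule in which all players revise in every period, and we compute its stationary distribution (Theorem 4.1). With memory $k\ge\chi(G)-1$, it selects exactly the potential maximizers, even with constrained action sets (Theorem 4.2). With shorter memory, every way of forming beliefs from the remembered actions fails (Theorem 4.3).

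(iii) *Fictitious play selects the global maximizer if it forgets.* With unbounded memory, stochastic fictitious play [11] converges to logit equilibria in potential games [15], but these may be inefficient. We prove that with a long finite window it concentrates on the global maximizers of the entropy-regularized potential (Theorem 5.1). No inertia or genericity assumption is needed.

The main idea is to treat $k+1$ consecutive profiles as one object. If a player's belief never takes two members of the same interaction from the same period, then a synchronous update is an exact Gibbs sampling step for a symmetrized potential on these blocks. A proper coloring of $G$ expresses the symmetrized potential as an average of values of the true one. The coloring of $G$ appears only in the proof.

Several ingredients have precedents. For pairwise interactions, the stationary distribution of synchronous logit updates goes back to Peretto [20], and Herz, Li and van Hemmen [14] obtained Gibbs distributions on cycles of states for neural networks with symmetric delays. The pairwise, unconstrained case of Theorem 4.1 is essentially theirs. Auletta et al. [3] showed that synchronous logit dynamics based on the previous profile is reversible only for pairwise games. The special role of bipartite graphs for that dynamics appears in [3, 12], and a preference for one's previous action is used in [7]. The new elements in (ii) are arbitrary interactions, constrained actions, and both directions of the chromatic threshold. Result (i) is in the spirit of Hart and Mas-Colell [13], and it borrows from Dwork and Stockmeyer [8] the device of rounding transition probabilities on a logarithmic scale. Selection with bounded memory was introduced by Young [22] under a different noise model, and Williams [21] studies stochastic stability for discounted stochastic fictitious play. The proof of (iii) follows Freidlin and Wentzell [10] in watching a process only near its rest points.

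Section 2 fixes notation. Sections 3, 4 and 5 prove (i), (ii) and (iii), respectively. Section 6 concludes.

## 2 Setup

There is a set of players $\mathcal I=\{1,\dots,n\}$. Player $i$ has a finite action set $\mathcal A_i$ and a utility function $U_i$ on $\mathcal A=\prod_j\mathcal A_j$. The profile played in period $t$ is $a(t)$.

### 2.1 Potential Games on Graphs

The game is a *potential game* with potential $\phi$ if $U_i(a_i,a_{-i})-\phi(a_i,a_{-i})$ does not depend on $a_i$. Write $\phi^*=\max\phi$, and let $R$ be the largest change in $\phi$ that one player can cause.

The game is *played on* an undirected graph $G$ if $U_i$ depends only on $a_i$ and on the actions of the neighbors $N_i$ of $i$. Every game is played on the complete graph. By [4, Theorem 4.1], the potential of a game on $G$ can be written as

$$\phi(a)=\sum_{S\in\mathcal S}\phi_S(a_S),\tag{1}$$

where $\mathcal S$ is a family of cliques of $G$. We fix such a representation. The game is *pairwise* if $|S|\le2$ for all $S\in\mathcal S$. The *chromatic number* $\chi(G)$ is the least number of colors needed to give adjacent players different colors.

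### 2.2 Constrained Action Sets

As in [18], a player who has just used $a_i$ may be restricted to a set $C_i(a_i)\ni a_i$. We assume that $b\in C_i(a_i)$ if and only if $a_i\in C_i(b)$, and that any action can be reached from any other by permitted moves. Constraints appear only in Sections 4.1–4.3. Elsewhere $C_i(a_i)=\mathcal A_i$.

### 2.3 Stochastic Stability and Trees

A rule with temperature $\tau$ *selects the potential maximizers* if the expected long-run fraction of periods spent at maximizers tends to one as $\tau\to0$. A state is *stochastically stable* if its stationary probability has a positive limit.

For a finite Markov chain, a *tree rooted at $z$* gives every other state one outgoing edge, in such a way that all paths lead to $z$. Its *weight* is the product of the transition probabilities of its edges. The Markov chain tree theorem [10, 17] states that if the chain has one closed communicating class, then the stationary probability of $z$ is proportional to the total weight of the trees rooted at $z$.

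## 3 Revisiting Asynchrony

Can a better choice rule avoid rare revisions? A *memoryless uncoupled rule* specifies a distribution $p_i(\cdot\mid a;U_i)$ on $\mathcal A_i$ for each player $i$, profile $a$ and utility function $U_i$. Given $a(t-1)=a$, the players draw their actions independently from these distributions. The independent revision process of [18] is an example.

The rule is *$\delta$-optimal* in a game if every stationary distribution has expected potential at least $\phi^*-\delta$. It is *$\omega$-responsive* if $p_i(b\mid a;U_i)\ge\omega$ whenever $b$ beats every other action against $a_{-i}$ by at least $1$.

**Theorem 3.1** *There is a family of five-player potential games, with common action sets and uniformly bounded utilities, with the following property. For all sufficiently small $\delta>0$, a memoryless uncoupled rule that is $\delta$-optimal and $\omega$-responsive in every game of the family satisfies*

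$$\omega\le\exp\left(-\delta^{-1/600}\right).$$

The exponent has not been optimized.

### 3.1 A Counterexample

Players $1,\dots,4$ have actions $\{0,1\}$, and player $5$ has actions $\{\mathsf L,\mathsf M,\mathsf R\}$. We write $(c,s)$ for any profile with $a_5=c$ and $a_1+\dots+a_4=s$. Define $\phi_0$ by the following table.

| | $s=0$ | $s=1$ | $s=2$ | $s=3$ | $s=4$ |
|---|---|---|---|---|---|
| $\mathsf L$ | 13 | 11 | 9 | 7 | 5 |
| $\mathsf M$ | 15 | 0 | 2 | 0 | 15 |
| $\mathsf R$ | 4 | 6 | 8 | 10 | 12 |

For $x\in[-1,1]^3$, let $U_i=\phi_0+x_ia_i$ for $i\le3$, and let $U_4=U_5=\phi_0$. The potential is $\phi_0+\sum_{i\le3}x_ia_i$, and only player $i$ knows $x_i$.

All best replies are unique, have margin at least $1$, and do not depend on $x$. Let $a^-=(\mathsf M,0)$ and $a^+=(\mathsf M,4)$. Simultaneous best replies give

$$\begin{aligned}
&(\mathsf M,1)\to(\mathsf L,3)\to(\mathsf R,0)\to a^+,\\
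&(\mathsf M,3)\to(\mathsf R,1)\to(\mathsf L,4)\to a^-,\\
&(\mathsf M,2)\to(\mathsf L,2)\to(\mathsf L,0)\to a^-,\qquad(\mathsf R,4)\to a^+.
\end{aligned}\tag{2}$$

Row $\mathsf L$ is mapped into column $0$, and row $\mathsf R$ into column $4$. Hence best replies lead from every profile to $a^-$ or $a^+$, and these are the only pure equilibria. Every other profile has potential at most $\phi^*-1$, while $\phi(a^+)-\phi(a^-)=x_1+x_2+x_3$.

The better equilibrium thus depends on a sum of three private numbers. By (2), however, a mistake by any one informed player is enough to move the system between the equilibria.

### 3.2 Proof Using Trees

We may assume $\omega>0$. There are $48$ profiles, so the weight of a tree is a product of $47\cdot5=235$ factors $p_i(b\mid a;U_i)$. Call a factor *small* if it is less than $\theta=\omega^{235}$. Let $W^\pm(x)$ be the largest weight of a tree rooted at $a^\pm$.

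**Claim 3.1** *If $W^\pm(x)>0$, a tree attaining it has at most one small factor belonging to players $1,\dots,4$.*

**Proof:** Let $T$ attain $W^+(x)$. Follow its path from $a^-$ until it reaches $(\mathsf R,0)$ or is about to leave column $0$. Up to this point, players $1,\dots,4$ have used only best replies.

If the current profile is $(\mathsf R,0)$, continue by best replies to $a^+$. Otherwise the current profile is $(\mathsf L,0)$ or $(\mathsf M,0)$, and in the next edge of $T$ some player $i\le4$ chooses $1$. Keep that choice and let all other players best reply. This leads to $(\mathsf M,1)$, from which best replies lead to $a^+$.

Erase any loops from the new path, and give each profile off the path its best reply edge. The result is a tree $T'$ rooted at $a^+$. The factors of $T'$ that are not best replies are distinct factors of $T$, and at most one of them belongs to players $1,\dots,4$. Let $v>0$ be their product. The weight of $T'$ is at least $\theta v$. If $T$ had two small factors belonging to players $1,\dots,4$, its weight would be less than $\theta v$, a contradiction.

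For $W^-(x)$, exchange $\mathsf L$ with $\mathsf R$ and action $0$ with action $1$ in this argument. □

**Proof of Theorem 3.1:** The behavior of a player $i\le3$ consists of $96$ probabilities that depend only on $x_i$. The *type* of $x_i$ records, for each of them, either that it is small or which interval $(2^{-r-1},2^{-r}]$ contains it. There are at most

$$\Gamma=\left(235\log_2(1/\omega)+2\right)^{96}$$

types. Let $m=\lfloor\delta^{-1/2}\rfloor$, and consider the $m^2$ points

$$x=\frac1{4m}\,(2u,\ 2v,\ 1-2u-2v),\qquad u,v\in\{1,\dots,m\}.$$

Their coordinates sum to $1/(4m)$. By $\delta$-optimality, every stationary distribution at such a point gives $a^+$ probability at least $1-4m\delta>1/2$. Hence there is one closed class, the stationary distribution $\pi_x$ is unique, and $W^+(x)>0$.

For each point, choose a tree attaining $W^+(x)$. Let $i\le3$ be the player who has a small factor in it, taking $i=1$ if there is none. Label the point by $i$, the value $x_i$, and the types of its three coordinates. There are at most $4m\Gamma^3$ labels.

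Suppose that $m>4\Gamma^3$. Then two distinct points $x,x'$ share a label. Let $y$ be their coordinatewise minimum. The coordinates of $y$ sum to at most $-1/(4m)$, so $\pi_y$ is unique, $\pi_y(a^-)\ge1-4m\delta$, and $W^-(y)>0$.

The point $y$ has the same types as $x$ and $x'$, and $y_i=x_i=x_i'$. When we pass from $x$ or $x'$ to $y$, the small factors of the chosen tree are therefore unchanged, and every other factor changes by a ratio of at most $2$. Thus

$$W^+(y)\ge2^{-235}\max\{W^+(x),W^+(x')\}.$$

In a tree attaining $W^-(y)$, at most one player $j\le3$ has a small factor; take $j=1$ if none does. After exchanging $x$ and $x'$ if necessary, $y_j=x_j$. The same reasoning gives $W^-(x)\ge2^{-235}W^-(y)$.

Multiply these inequalities. Since the number of trees is an absolute constant, the tree theorem gives

$$\pi_x(a^-)\,\pi_y(a^+)\ge c_0\,\pi_x(a^+)\,\pi_y(a^-)$$

for an absolute $c_0>0$. The left side is at most $(4m\delta)^2\le16\delta$, and the right side is at least $c_0/4$. This is impossible for small $\delta$. Therefore

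$$\lfloor\delta^{-1/2}\rfloor\le4\left(235\log_2(1/\omega)+2\right)^{288},$$

which implies the stated bound. □

## 4 Log-Linear Learning with Memory

### 4.1 The Algorithm

Fix a memory length $k\ge1$. Player $i$ forms a belief by assigning to each neighbor $j$ a random *lag* $\ell_j\in\{1,\dots,k\}$ and supposing that $j$ will repeat $a_j(t-\ell_j)$.

**Definition 4.1 (Separating Lags)** *The lags of player $i$ are separating if, for each $S\in\mathcal S$ containing $i$, the vector $(\ell_j)_{j\in S\setminus\{i\}}$ is uniformly distributed over the vectors with distinct entries.*

There are three simple ways to obtain such lags.

- In a pairwise game, use one uniform lag for all neighbors. The player then averages his hypothetical payoffs over the last $k$ periods, which requires only the feedback used by ordinary log-linear learning.
- If $k\ge|N_i|$, draw the lags uniformly without replacement.
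- If $k\ge\chi(G)-1$, the graph induced on $N_i$ has a proper $k$-coloring, because the color of $i$ is absent from $N_i$ in any proper coloring of $G$. Take any such coloring and match its colors to lags by a uniform permutation. Different players' colorings need not agree.

Let $\kappa\ge0$ be a *habit* parameter. The *score* of action $b$ in period $t$ is

$$s_i(b,t)=\mathbb E_\ell\,U_i\big(b,(a_j(t-\ell_j))_{j\in N_i}\big)+\frac\kappa k\sum_{r=1}^k\mathbf 1\{a_i(t-r)=b\}.\tag{3}$$

In *log-linear learning with memory $k$*, the lags are separating, and in every period all players draw their actions independently with probabilities

$$p_i^b(t)\ \propto\ e^{s_i(b,t)/\tau},\qquad b\in C_i(a_i(t-1))\cap C_i(a_i(t-k)).\tag{4}$$

The players start at rest, meaning that $a(-k)=\dots=a(0)$. Without constraints, any initial history is allowed. For stochastic stability the habit term only breaks ties, and $\kappa$ may be arbitrarily small.

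### 4.2 The Stationary Distribution

Set $K=k+1$. A *block* is a sequence $z=(z^1,\dots,z^K)$ of profiles. The state at time $t$ is the block $z(t)=(a(t-k),\dots,a(t))$. Define

$$H(z)=\sum_{S\in\mathcal S}\mathbb E\,\phi_S\big((z_j^{r_j})_{j\in S}\big),\qquad D(z)=\frac1{Kk}\sum_{i}\sum_{r\ne s}\mathbf 1\{z_i^r\ne z_i^s\}.$$

In the term for $S$, the indices $r_j$ are drawn uniformly without replacement from $\{1,\dots,K\}$. The sum in $D$ is over ordered pairs $(r,s)$.

Call $z$ *closed* if $z_i^{r+1}\in C_i(z_i^r)$ for all $i$ and $r$, with indices taken modulo $K$. Let $\Omega$ be the set of blocks that can be reached from a constant block by changing one entry $z_i^r$ at a time while remaining closed. Without constraints, $\Omega=\mathcal A^K$.

**Theorem 4.1** *In any finite potential game, log-linear learning with memory $k$ is well defined, and $z(t)$ is an irreducible aperiodic Markov chain on $\Omega$. Its stationary distribution is*

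$$\mu(z)\ \propto\ \exp\left(\frac K\tau\Big(H(z)-\frac\kappa2D(z)\Big)\right).\tag{5}$$

**Proof:** We first compute the conditional distribution under $\mu$ of $z^K$, given $(z^1,\dots,z^k)=(a(t-k),\dots,a(t-1))$.

Its support is $\prod_i\big(C_i(z_i^k)\cap C_i(z_i^1)\big)$. These are exactly the choices that make the block closed, and one can pass between them by changing single entries.

In the term of $H$ indexed by $S$, at most one player receives the index $K$. A given $i\in S$ receives it with probability $1/K$. The other members of $S$ then receive distinct uniform indices in $\{1,\dots,k\}$. By Definition 4.1, up to terms that do not involve $z^K$,

$$KH(z)=\sum_i\mathbb E_\ell\sum_{S\ni i}\phi_S\big(z_i^K,(a_j(t-\ell_j))_{j\in S\setminus\{i\}}\big).$$

The function $\sum_{S\ni i}\phi_S$ differs from $U_i$ by a term independent of the action of $i$. Again up to terms that do not involve $z^K$,

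$$-\frac{K\kappa}2D(z)=\frac\kappa k\sum_i\sum_{r=1}^k\mathbf 1\{z_i^r=z_i^K\}.$$

The conditional distribution is therefore the product of the distributions (4).

It follows that one period of learning consists of two operations. First the block is rotated to $(z^2,\dots,z^K,z^1)$. Then its last profile is redrawn from the conditional distribution under $\mu$. Rotation preserves $\Omega$, $H$ and $D$, so both operations preserve $\mu$. The choice set in (4) is never empty, since it contains $a_i(t-K)$.

A pure rotation has positive probability. Hence any single-entry change within $\Omega$ can be made in $K$ periods. Any two constant blocks are joined by such changes: if $b\in C_i(a_i)$, the entries of player $i$ can be changed from $a_i$ to $b$ one at a time. The chain is thus irreducible. It is aperiodic because a constant block can repeat. □

### 4.3 Equilibrium Selection

Formula (5) does not by itself imply selection, because an oscillating block might have $H(z)>\phi^*$. A coloring rules this out.

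**Theorem 4.2** *Let a finite potential game be played on $G$, with action sets constrained as in Section 2.2. Suppose that the players use log-linear learning with memory $k\ge\chi(G)-1$.*

*(a) If $\kappa>0$, the stochastically stable states are exactly the blocks $(a,\dots,a)$ with $\phi(a)=\phi^*$. The same holds for $\kappa=0$ if the maximizer is unique.*

*(b) If $\kappa>0$, then at every temperature the stationary process satisfies*

$$\mathbb E\,\phi(a(t))\ \ge\ \phi^*-\max\left\{1,\frac{2R}\kappa\right\}\tau\sum_i\log|\mathcal A_i|.$$

**Proof:** Take a proper coloring of $G$ with colors $\{1,\dots,K\}$, permute the colors uniformly at random, and let $r_i$ be the resulting color of $i$. On each clique, the $r_i$ are uniform and distinct. Consequently, by (1),

$$H(z)=\mathbb E\,\phi(z_1^{r_1},\dots,z_n^{r_n})\le\phi^*.\tag{6}$$

The function $g=\phi^*-H+\frac\kappa2D$ is therefore nonnegative. It vanishes at constant blocks of maximizers, and $\mu\propto e^{-Kg/\tau}$. The stochastically stable states are thus the zeros of $g$.

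If $\kappa>0$, a zero has $D=0$, so it is constant, and its profile is a maximizer. If $\kappa=0$ and $a^*$ is the unique maximizer, then at a zero every profile averaged in (6) equals $a^*$. Each entry $z_i^r$ occurs in one of these profiles, so $z=(a^*,\dots,a^*)$. This proves (a).

For (b), the normalizing constant $Z=\sum_{z\in\Omega} e^{-Kg(z)/\tau}$ is at least one. The entropy of $\mu$ equals $(K/\tau)\mathbb E_\mu g+\log Z$ and is at most $K\log|\mathcal A|$. Hence $\mathbb E_\mu g\le\tau\log|\mathcal A|$.

Let $s$ be uniform on $\{1,\dots,K\}$ and independent of the coloring. The expected number of players $i$ with $z_i^s\ne z_i^{r_i}$ is $(k/K)D(z)$. By (6),

$$\frac1K\sum_{s=1}^K\phi(z^s)\ \ge\ H(z)-RD(z)\ \ge\ \phi^*-\max\{1,2R/\kappa\}\,g(z).$$

All $z^s$ have the same distribution under $\mu$, so taking expectations proves (b). □

Memory $n-1$ therefore suffices in every $n$-player potential game, and memory $d$ suffices when all degrees are at most $d$. By the four color theorem [2], memory $3$ suffices on every planar graph. For bounded $R$ and bounded action sets, part (b) shows that the loss per player is $O(\tau)$, uniformly in the number of players.

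On a bipartite graph we may take $k=1$. With $\kappa=0$, the rule is then the constrained log-linear response that fails under asynchronous revision in the two-player example of [18, Section 5.1]. By Theorem 4.2, the same response succeeds in that example when both players revise together.

### 4.4 A Counterexample for Shorter Memory

We now show that no other way of forming beliefs needs less memory. A *belief-based rule with memory $k$* has constants $q>0$ and $\kappa\ge0$, independent of $\tau$, and operates as follows.

- In each period some players revise and the others repeat their actions. Conditional on the past, all players revise with probability at least $q$.
- Each revising player $i$ holds a belief $\beta_i$ about the profile of his neighbors. Under this belief, each neighbor $j$ plays an action in $\{a_j(t-1),\dots,a_j(t-k)\}$.
- The revising players choose independently. Player $i$ chooses $b$ with probability proportional to $\exp\big((U_i(b,\beta_i)+e_i(b))/\tau\big)$, where $0\le e_i(b)\le\kappa$.

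The beliefs $\beta_i$ and biases $e_i$ may be random, and may depend on the game, the temperature and the entire past. The class contains the rule of Section 4.1, arbitrary weightings of the last $k$ periods, beliefs sampled as in [22], and any fixed amount of inertia.

**Theorem 4.3** *Let $1\le k<\chi(G)-1$ and $\kappa\ge0$. There is a pairwise potential game on $G$ with a unique maximizer $a^*$ such that, for every belief-based rule with memory $k$ and bias bound $\kappa$, and every initial history,*

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr\big[a(t-k+1)=\dots=a(t)=a^*\big]=O(e^{-1/\tau}).$$

*In particular, no such rule selects the potential maximizer.*

**Proof:** We may assume that $G$ is connected, by working in a component of largest chromatic number and giving the other players one action each. Set

$$L=kn,\qquad \gamma=(L+k)\,n\,(n+\kappa),\qquad B=\gamma+\kappa+1,\qquad M=Bn^2.$$

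Each player has actions $\{0,1,\dots,L+k+1\}$. An action is *high* if it exceeds $L$, and *low* otherwise. A pair of actions $(x,y)$ is a *violation* if $x=y\ne0$ or $|x-y|>k$. Define

$$\psi(x,y)=B\cdot\mathbf 1\{x,y\text{ both high}\}-M\cdot\mathbf 1\{(x,y)\text{ is a violation}\}-\mathbf 1\{\text{exactly one of }x,y\text{ is }0\}.$$

Let $U_i(a)=\sum_{j\in N_i}\psi(a_i,a_j)$. The potential is the sum of $\psi$ over the edges.

*The unique maximizer is $a^*=(0,\dots,0)$.* It has potential $0$, and any profile with a violation on some edge has negative potential. Consider a profile without violations. If nobody played $0$, then $i\mapsto a_i \bmod(k+1)$ would be a proper coloring, contrary to $k+1<\chi(G)$. So someone plays $0$. By connectivity, all actions are then at most $k(n-1)$, and none is high. Unless all actions are $0$, some edge has exactly one zero, and the potential is negative.

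*The players can count upward cheaply.* Let $E_t$ be the event that the last $k$ profiles at time $t$ equal $a^*$. Let $F_t$ be the event that all actions in these profiles are high. Starting from $E_t$, consider the continuation in which everyone plays $s$ in period $t+s$, for $s=1,\dots,L+k$.

At step $s$, each remembered action $y$ satisfies $\max\{0,s-k\}\le y\le s-1$. For every such $y$,

$$\psi(s,y)\ \ge\ B\cdot\mathbf 1\{y\text{ high}\}-1\ \ge\ \max_x\psi(x,y)-1.$$

Whatever the belief and bias, the score of $s$ is therefore within $n+\kappa$ of the best score. Write $\epsilon=e^{-1/\tau}$. The continuation has conditional probability at least $c\epsilon^\gamma$, with $c>0$ independent of $\tau$, and it ends in $F_{t+L+k}$.

*The high actions are hard to leave.* Let $w=L+k+1$, let $x$ be low, and let $y$ be high. If $y<w$, then $\psi(w,y)=B$ and $\psi(x,y)\le0$. If $y=w$, then $\psi(w,y)=B-M$ and $\psi(x,y)\le-M$. On $F_t$, the action $w$ thus beats every low action by at least $B$ under every permitted belief. The conditional probability that $F_{t+1}$ fails is at most $C\epsilon^{B-\kappa}=C\epsilon^{\gamma+1}$, with $C$ independent of $\tau$.

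We now compare entrances to and exits from the events $F_t$. Each time $t\le T$ at which $E_t\cap F_{t+L+k}$ occurs is followed by an entrance within $L+k$ periods. Each entrance is counted at most $L+k$ times, and entrances outnumber exits by at most one. Taking expectations,

$$c\epsilon^\gamma\sum_{t\le T}\Pr[E_t]\ \le\ (L+k)\left(1+(T+L+k)\,C\epsilon^{\gamma+1}\right).$$

Dividing by $T$ gives the bound. Finally, if the frequency of $a^*$ tended to one as $\tau\to0$, so would the frequency of $E_t$. □

Together, Theorems 4.2 and 4.3 give the exact threshold.

**Corollary 4.1** *Let $k\ge1$. Some belief-based rule with memory $k$ selects the potential maximizers in every finite potential game on $G$ if and only if $k\ge\chi(G)-1$.*

## 5 Revisiting Fictitious Play

Fictitious play treats the opponents as independent, so its lags are generally not separating. We show that this discrepancy is harmless when the memory is long.

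Let $\mathcal X=\prod_i\Delta(\mathcal A_i)$, with the $\ell_1$ norm, and identify pure profiles with its vertices. Extend $\phi$ and the $U_i$ multilinearly. The logit response $\sigma:\mathcal X\to\mathcal X$ is given by $\sigma_i^b(x)\propto e^{U_i(b,x_{-i})/\tau}$. For a history $h=(h^1,\dots,h^k)\in\mathcal A^k$, write $\bar h=\frac1k\sum_rh^r\in\mathcal X$.

In *stochastic fictitious play with window $k$*, all players in every period draw independently from $\sigma(\bar h)$, where $h$ consists of the last $k$ profiles. Let $\pi_k$ be the unique stationary distribution on $\mathcal A^k$. Define

$$F(x)=\phi(x)+\tau\,\mathrm{Ent}(x),\qquad F^*=\max_{\mathcal X}F,$$

where $\mathrm{Ent}(x)$ is the sum of the entropies of the $x_i$.

**Theorem 5.1** *For every finite potential game and every $\tau>0$,*

$$\lim_{k\to\infty}\ \max_{h\in\mathcal A^k}\left|\frac1k\log\pi_k(h)-\frac{\phi(\bar h)-F^*}\tau\right|=0.\tag{7}$$

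*Consequently, $\bar h$ concentrates on the global maximizers of $F$, and the stationary process satisfies*

$$\liminf_{k\to\infty}\mathbb E\,\phi(a(t))\ge\phi^*-\tau\log|\mathcal A|,\qquad\lim_{\tau\to0}\,\liminf_{k\to\infty}\Pr\big[\phi(a(t))=\phi^*\big]=1.$$

For pairwise games, this process is the rule of Section 4.1 with $\kappa=0$. If the maximizer is unique, a window of length $\chi(G)-1$ then already suffices.

We prove the theorem by comparing fictitious play with the solvable process of Section 4. Below, $C$ denotes constants that depend only on the game and $\tau$. The map $\sigma$ is Lipschitz, and its coordinates are bounded away from zero.

Consider the rule of Section 4.1 on the complete graph, with $\kappa=0$ and lags drawn without replacement. Let $\tilde\pi_k$ be its stationary distribution on $\mathcal A^k$. Let $Q$ and $\tilde Q$ be the $k$-period transition matrices of fictitious play and of this rule. Independent lags are distinct with probability $1-O(1/k)$, so the scores of the two rules differ by $O(1/k)$. Hence

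$$e^{-C}\le\frac{Q(g,h)}{\tilde Q(g,h)}\le e^C,\qquad Q(g,h),\ \tilde Q(g,h)\ge e^{-Ck}.\tag{8}$$

For the same reason, $KH(z)=k\phi(\bar h)+O(1)$ when $h$ consists of the last $k$ profiles of $z$. There are polynomially many possible values $x$ of $\bar h$, and each arises from $e^{k\,\mathrm{Ent}(x)+O(\log k)}$ histories. Theorem 4.1 therefore gives (7) with $\tilde\pi_k$ in place of $\pi_k$.

It remains to show that $f=\pi_k/\tilde\pi_k$ satisfies $\max|\log f|=o(k)$. This does not follow from (8) alone, because errors could accumulate across the exponentially many states. We show that only boundedly many regions matter.

Let $\mathcal E=\{x\in\mathcal X:\sigma(x)=x\}$ be the set of logit equilibria. It is a nonempty compact real analytic set. Such a set has finitely many connected components, and any two points of a component are joined within it by a curve of uniformly bounded length [5, Sections 2 and 6]. Let $J$ be the number of components. Fix $\rho\in(0,1)$ and define

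$$B(x)=\Big\{h:\ \Big\|\sum_{r\le s}(h^r-x)\Big\|\le\rho k\ \text{ for all }s\le k\Big\},\qquad\mathcal B=\bigcup_{x\in\mathcal E}B(x).$$

**Claim 5.1** *There are $L$ and $c>0$, depending on $\rho$ but not on $k$, such that for large $k$ and any initial history, the chain $Q$ visits $\mathcal B$ at one of the steps $1,\dots,L$ with probability at least $1-e^{-ck}$.*

**Proof:** Let $X_t$ be the average of the last $k$ profiles at time $t$, and let $p_t=\sigma(X_{t-1})$. For $t\ge k$, let $Y_t=\frac1k\sum_{s=t-k+1}^tp_s$.

Fix $L\ge2$ and $\gamma>0$. By Azuma's inequality, with probability at least $1-e^{-ck}$, the sum of $a(t)-p_t$ over every subinterval of $[1,Lk]$ has norm at most $\gamma k$. We work on this event. In particular, $\|X_t-Y_t\|\le\gamma$ for $k\le t\le Lk$.

Define

$$V_t=k\phi(Y_t)+\tau\sum_{s=t-k+1}^t\mathrm{Ent}(p_s),$$

so that $|V_t|\le Ck$. For $k<t\le Lk$,

$$\begin{aligned}
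V_t-V_{t-1}&=\langle\nabla\phi(X_{t-1}),\,p_t-p_{t-k}\rangle+\tau\,\mathrm{Ent}(p_t)-\tau\,\mathrm{Ent}(p_{t-k})+O(\gamma+1/k)\\
&=\tau\,\mathrm{KL}(p_{t-k}\,\|\,p_t)+O(\gamma+1/k).
\end{aligned}$$

Here $\mathrm{KL}$ is relative entropy, summed over the players. The second equality holds because $p_t$ is the logit response to $X_{t-1}$.

Sum over $t$. For some $j\in\{2,\dots,L\}$, the relative entropies over the interval $(j-1)k<t\le jk$ total at most $Ck(1/L+\gamma+1/k)$. By the Pinsker and Cauchy–Schwarz inequalities, on this interval

$$\sum_t\|p_t-p_{t-k}\|\le\eta k,\qquad\eta=C(1/L+\gamma+1/k)^{1/2}.$$

Let $y=Y_{jk}$. Then $\|Y_t-y\|\le\eta$ for $(j-1)k\le t\le jk$, so $\|p_t-\sigma(y)\|\le C(\eta+\gamma)$ throughout the interval. Since $y$ is the average of these $p_t$, also $\|y-\sigma(y)\|\le C(\eta+\gamma)$.

Take $L$ large and $\gamma$ small. By compactness, $y$ is then within $\rho/2$ of some $x\in\mathcal E$. The partial sums of $a(t)-x$ over the interval have norm at most $\big(\rho/2+C(\eta+\gamma)\big)k\le\rho k$. Hence the history at time $jk$ lies in $B(x)$. □

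**Claim 5.2** *Let $x,x'$ lie in the same component of $\mathcal E$. For large $k$, uniformly in $x$ and $x'$, all $h\in B(x)$ and $h'\in B(x')$ satisfy $|\log f(h)-\log f(h')|\le C\rho k$.*

**Proof:** First let $h,h'\in B(x)$. For any history $g$,

$$\log Q(g,h)=\sum_{s=1}^k\langle h^s,\log\sigma(X_{s-1})\rangle,$$

where $X_s$ is the average of $g^{s+1},\dots,g^k,h^1,\dots,h^s$. Replacing $h$ by $h'$ changes each $X_s$ by at most $2\rho$. The sequence $\log\sigma(X_s)$ is bounded and has total variation at most $C$, and the partial sums of $h^s-h'^s$ have norm at most $2\rho k$. Summation by parts gives $|\log Q(g,h)-\log Q(g,h')|\le C\rho k$. Since $\pi_k=\pi_kQ$,

$$|\log\pi_k(h)-\log\pi_k(h')|\le C\rho k\qquad\text{for }h,h'\in B(x).\tag{9}$$

Next let $x,y\in\mathcal E$ with $\|x-y\|\le\rho$, and let $g\in B(x)$. Let $\nu$ be the law of a history $h$ made of $k$ independent draws from $y$. For large $k$ we have $\nu(B(y))\ge1/2$, uniformly in $y$. Also $\mathbb E_\nu\|X_s-y\|^2\le C(\rho^2+1/k)$ for every $s$.

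Because $\sigma(y)=y$, we have $\mathrm{KL}(y\,\|\,\sigma(X_s))\le C\|X_s-y\|^2$. The chain rule for relative entropy gives

$$\mathrm{KL}(\nu\,\|\,Q(g,\cdot))\le C(\rho^2k+1).$$

By the data processing inequality, the left side is at least $\nu(B(y))\log\big(1/Q(g,B(y))\big)-\log2$. For large $k$ it follows that $Q(g,B(y))\ge e^{-C\rho^2k}$, and so

$$\pi_k(B(y))\ge e^{-C\rho^2k}\,\pi_k(B(x)).$$

Two points $x,x'$ of one component are joined by at most $C/\rho$ steps of length at most $\rho$ within $\mathcal E$. Applying the last inequality along these steps in both directions yields

$$|\log\pi_k(B(x))-\log\pi_k(B(x'))|\le C\rho k.\tag{10}$$

By (8), both estimates on $Q$ also hold for $\tilde Q$ when $k$ is large. Thus (9) and (10) hold for $\tilde\pi_k$ as well. By (9), $\log f(h)$ is within $C\rho k$ of $\log\big(\pi_k(B(x))/\tilde\pi_k(B(x))\big)$ for every $h\in B(x)$. Now (10) proves the claim. □

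**Proof of Theorem 5.1:** Fix any two histories $h,h'$, and let $\mathcal W=\mathcal B\cup\{h,h'\}$. Let $P$ and $\tilde P$ be the transition matrices of the chains $Q$ and $\tilde Q$ watched only while they are in $\mathcal W$. The restrictions of $\pi_k$ and $\tilde\pi_k$ to $\mathcal W$ are invariant for $P$ and $\tilde P$.

By Claim 5.1 and (8), under either chain a return to $\mathcal W$ takes more than $NL$ steps with probability at most $(e^{CL-ck})^N$. Choose $N$, independent of $k$, so that for large $k$ this is below the lower bound $e^{-Ck}$ in (8). Paths of at most $NL$ steps then account for at least half of each entry of $P$ and $\tilde P$. Comparing these paths by (8) gives

$$\Lambda^{-1}\tilde P\le P\le\Lambda\tilde P,\qquad\Lambda=2e^{CNL}.$$

Split $\mathcal W$ into two nonempty parts $\mathcal W^+=\{f>\theta\}$ and $\mathcal W^-=\{f\le\theta\}$. For each chain, the stationary flows between the parts are equal in the two directions. Let $v>0$ be this flow for $\tilde\pi_k$ and $\tilde P$. For $\pi_k$ and $P$, the flow out of $\mathcal W^+$ is at least $\Lambda^{-1}v\min_{\mathcal W^+}f$, and the flow into it is at most $\Lambda v\max_{\mathcal W^-}f$. Therefore

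$$\min_{\mathcal W^+}f\le\Lambda^2\max_{\mathcal W^-}f.$$

Thus consecutive values of $\log f$ on $\mathcal W$ differ by at most $2\log\Lambda$. By Claim 5.2, these values are covered by $J+2$ intervals of length $C\rho k$. Hence

$$|\log f(h)-\log f(h')|\le(J+2)(C\rho k+2\log\Lambda).$$

As a ratio of probability distributions, $f$ takes a value at most one and a value at least one. So $\limsup_k\frac1k\max|\log f|\le(J+2)C\rho$. Since $\rho$ is arbitrary, (7) follows.

Summing (7) over histories with the same average shows that $F(\bar h)\le F^*-\eta$ has probability at most $e^{-k\eta/\tau+o(k)}$, for each $\eta>0$. Thus $\bar h$ concentrates on the maximizers of $F$. Each such maximizer $x$ satisfies $\sigma(x)=x$ and $\phi(x)\ge\phi^*-\tau\log|\mathcal A|$. The players draw independently, so $\mathbb E\,\phi(a(t))=\mathbb E\,\phi(\sigma(\bar h))$, which gives the bound on the expected potential. The last assertion follows because $\mathcal A$ is finite. □

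## 6 Conclusion

Equilibrium selection in potential games does not require players to take turns. Without memory, independent uncoupled players must nearly stop responding. With memory, they can all respond in every period, and for log-linear responses to beliefs the required length is exactly $\chi(G)-1$. The explicit stationary distribution, which [18] gave up in order to treat synchronous updates and constrained actions, is available with both at once. It also shows that a finite window turns stochastic fictitious play into a rule that selects global maximizers.

Our rules use hypothetical payoffs and are not payoff-based. The results concern long-run behavior and do not bound convergence times. For games that are not pairwise, the window length required in Theorem 5.1 is not quantified.
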